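# Treewidth Governs the Cost of Deterministic Probing under Consistent Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A network detects silent failures by continuously sending probes along its routes. Drawing the probes at random gives nearly optimal expected detection times. A hard guarantee requires a deterministic schedule, and for arbitrary routes this can cost a factor $\Theta(\log n)$, where $n$ is the number of monitored elements. We ask what determinism costs on a given undirected network $G$ when routing is *consistent*, meaning that two routes meet in at most one subpath, as unique shortest paths do.

The answer is governed by the treewidth $w$. For every consistent routing and all priorities, we construct a deterministic schedule whose weighted worst-case detection time is within a factor $O(\min\{w^4,\ \log w+\log\log|G|\})$ of the memoryless optimum. Conversely, every network carries a shortest-path instance on which this factor is $\Omega(\log w)$. The worst-case cost of determinism is therefore bounded on a family of networks exactly when their treewidth is bounded.

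The bound that is independent of network size rests on a new structure theorem. Every vertex can be given $O(w^2)$ landmarks so that every route is covered by $O(w^4)$ pieces of the landmarks' routing trees.

## 1. Introduction

A link or router that fails silently keeps dropping traffic until a probe is sent through it. A monitoring system therefore sends probes continuously, each along the route between an origin and a destination, and must decide on their order. Some elements need attention more often than others, and one probe serves all the elements on its route.

Cohen, Hassidim, Kaplan, Mansour, Raz and Tzur [1] formulated this problem as the scheduling of subset tests. They showed that a *memoryless* schedule, which draws each probe independently from a fixed distribution, comes within a factor two of the best expected detection time. They called the loss incurred by a deterministic schedule the *D2M gap*. For weighted worst-case detection time and arbitrary tests, the gap is $\Theta(\log n)$ [1, 3, 4].

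Two examples show that this bound says little about a particular network. First, let a single monitor probe a tree from its root. Lay the probe probabilities along $[0,1)$ in depth-first order. The probes through any link then occupy an interval, and visiting $[0,1)$ in bit-reversal order loses a factor of at most four.

Second, the lower bound in [1] uses a chain of pairs of parallel links. This network is hardly more complicated than a tree, yet its gap is $\Omega(\log n)$. Its routes, however, meet and separate many times, which unique shortest paths never do.

We study the gap of each topology under consistent routing. For every network $G$ of treewidth $w\ge2$, the worst gap over all consistent instances satisfies
$$\Omega(\log w)\ \le\ \mathrm{gap}(G)\ \le\ O\big(\min\{w^4,\ \log w+\log\log|G|\}\big).$$
On networks of bounded treewidth, hard guarantees thus cost a constant factor, whatever the size of the network, the lengths of the routes and the priorities. On these networks we obtain constant-factor approximations for all six deterministic objectives of [1]. The gap is $\Theta(\log w)$ whenever $w\ge(\log|G|)^{\Omega(1)}$. It is also $\Theta(\log w)$ on every network when the priorities are within a factor $2^{\mathrm{poly}(w)}$ of each other.

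The main difficulty is that elements must be served on many time scales at once, and the number of scales grows with the network. Our *landmark schedules* avoid any loss per scale by reducing every instance to the first example above. Our *halving schedules* incur a summable loss per scale and have the optimal dependence on $w$. The lower bound is a reduction from a recent theorem of Hoshen and Samotij on $\varepsilon$-nets for lines [5].

One case remains open. When $w$ is very small compared with $\log|G|$ and the priorities are widely spread, we do not determine the order of the gap between $\log w$ and $w^4$.

Section 2 gives the model and the main theorem. Sections 3 and 4 present the two schedulers, and Section 5 the lower bounds. Section 6 treats routes with waypoints, and Section 7 reviews related work. The structure theorem is proved in Appendix A and two auxiliary lemmas in Appendix B.

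## 2. Model

A *network* is a connected undirected graph $G$ with $|G|$ vertices. An *instance* consists of $m$ simple paths, called *tests*, and $n$ *elements* with priorities $p_e>0$. Each element is a vertex or link that lies on some test.

The instance is *consistent* if the intersection of any two tests is empty or is a path. This holds whenever the tests are unique shortest paths for some link lengths. A *route* is a subpath of a test. In a consistent instance a route is determined by its ends, and two intersecting routes intersect in a route.

Throughout, $w\ge2$ bounds the treewidth of $G$, and hidden constants are absolute. Subdividing every link preserves consistency and the bound $w$. In proving upper bounds we therefore assume that all elements are vertices.

### 2.1. Objectives

A deterministic schedule is an infinite sequence of tests. The detection time $T(e,t)$ counts the probes from time $t$ up to and including the first one that contains $e$. We write $\mathsf M_t[e]=\sup_tT(e,t)$.

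There are three MAX and three SUM objectives in [1], which differ in how they take maxima and averages over time. The largest in each group are
$$\mathsf M_e\mathsf M_t=\max_e p_e\mathsf M_t[e],\qquad \mathsf E_e\mathsf M_t=\sum_e p_e\mathsf M_t[e].$$

A memoryless schedule is a distribution $\boldsymbol q$ on the tests. Let $Q_e$ be the total probability of the tests containing $e$. The expected detection time of $e$ is $1/Q_e$, so the MAX objectives equal $\max_e p_e/Q_e$ and the SUM objectives equal $\sum_e p_e/Q_e$.

### 2.2. The gap of a network

The memoryless optima are computed by a linear or a convex program, and each is at most twice the deterministic optimum of any objective in its group [1]. Suppose that we can turn any $\boldsymbol q$ into a cyclic schedule with $\mathsf M_t[e]\le\beta/Q_e$ for all $e$. We then have an $O(\beta)$-approximation for each of the six objectives.

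Let $\mathrm{gap}(G)$ be the supremum, over consistent instances on $G$, of the deterministic optimum of $\mathsf M_e\mathsf M_t$ divided by the memoryless MAX optimum.

**Theorem 2.1.** *Every network $G$ whose treewidth is exactly $w\ge2$ satisfies*
$$\Omega(\log w)\le\mathrm{gap}(G)\le O\big(\min\{w^4,\ \log w+\log\log|G|\}\big).$$

This combines Theorems 3.1, 4.1 and 5.3 below.

## 3. Landmark schedules

**Theorem 3.1.** *Given a consistent instance, a tree decomposition of width $w$, and a distribution $\boldsymbol q$ with all $Q_e>0$, one can compute in deterministic polynomial time a description of a cyclic schedule with*
$$\mathsf M_t[e]=O(w^4)/Q_e\quad\text{for every element }e.$$
*The $t$-th probe is computable in polynomial time from $t$ and the description.*

Controllers that share a clock can therefore run the schedule without further communication.

### 3.1. Landmarks

By consistency, the routes that start at a vertex $b$ form a tree $S_b$ rooted at $b$. A path in a rooted tree is *vertical* if it runs from a vertex to one of its descendants, possibly itself. A *piece* of a test is a pair $(b,R)$, where $R$ is a subpath of the test that is vertical in $S_b$. We call $b$ the *landmark* of the piece. It need not lie on the test.

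**Theorem 3.2.** *Given a consistent instance and a tree decomposition of width $w$, one can compute in polynomial time*

- *for every vertex $v$, a set $\Lambda(v)$ of $O(w^2)$ vertices and one further vertex $a(v)$;*
- *for every test, $O(w^2)$ main pieces and $O(w^4)$ spare pieces,*

*with the following property. Every vertex $v$ of a test lies on a main piece of that test with landmark in $\Lambda(v)$, or on a spare piece of that test with landmark $a(v)$.*

The proof is in Appendix A. It cuts the decomposition, on $O(w)$ nested levels, according to how many disjoint routes can cross each part. Where this number is stable, any further route must keep meeting a fixed packing of routes. It meets each of them only once, so it follows a few of them for almost its whole length.

### 3.2. From landmarks to a schedule

*Proof of Theorem 3.1.* Let $K=\max_v|\Lambda(v)|$. Give each main piece of test $i$ weight $Kq_i$, and each spare piece weight $q_i$. The total weight is $Z=O(w^4)$.

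The *load* of $v$ in $S_b$ is the weight of the pieces with landmark $b$ that contain $v$. Every element $v$ has load at least $Q_v/2$ in some tree. Indeed, tests of total probability at least $Q_v/2$ satisfy the same alternative of Theorem 3.2. For the first alternative we average over $\Lambda(v)$, and for the second we take $S_{a(v)}$.

In each tree $S_b$ we choose *anchors* from the top down. The root is an anchor. Another vertex becomes an anchor if less than half of its load comes from pieces that contain the nearest anchor above it.

At least half of the load of an anchor thus comes from pieces on which it is the highest anchor. A piece has at most one highest anchor. Hence the loads of all anchors, in all trees, sum to at most $2Z$.

For each anchor $u$, list the pieces of its tree that contain $u$, in preorder of their lower ends. Let $v$ be a vertex whose nearest anchor, at or above it, is $u$. A listed piece contains $v$ exactly when its lower end is in the subtree of $v$. These pieces are consecutive in the list, and they carry at least half of the load of $v$.

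Concatenate all lists and lay them along $[0,1)$, giving each entry a half-open interval of length equal to its weight divided by $2Z$. Label the interval by the test that the piece belongs to, and label unused points arbitrarily. Every element $v$ now has an interval of length $Q_v/(8Z)$ on which all labels contain $v$. This interval contains a dyadic interval of length $2^{-j}>Q_v/(32Z)$.

Choose $h$ with $2^h\ge32Z/\min_vQ_v$. If the binary digits of $t$ are $t_0,t_1,\dots$, least significant first, probe at time $t$ the label of the point
$$\sum_{i<h}t_i2^{-i-1}.$$
For $j\le h$, each dyadic interval of length $2^{-j}$ is visited once every $2^j$ steps. Therefore $\mathsf M_t[v]\le32Z/Q_v$. ∎

This is a tree schedule in the sense of [1, 11], except that a test may label many leaves.

## 4. Halving schedules

**Theorem 4.1.** *Consider a consistent instance on a network of treewidth at most $w$, a distribution $\boldsymbol q$, and target rates $0<\lambda_e\le Q_e$. Let $R_e=\min\{n,\lambda_{\max}/\lambda_e\}$. Given $w$, a randomized algorithm constructs in expected polynomial time a cyclic deterministic schedule with*
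$$\mathsf M_t[e]=O\big(\log w+\log\log(4R_e)\big)/\lambda_e\quad\text{for every element }e.$$

For the SUM objectives we take $\lambda_e=Q_e$. For the MAX objectives we take $\lambda_e$ to be $p_e$ divided by the memoryless optimum. In the latter case the loss is $O(\log w)$ whenever the priorities are within a factor $2^{\mathrm{poly}(w)}$ of each other.

For a multiset $X$ of tests, the *trace* $X(v)$ consists of the members of $X$ that contain $v$. The next lemma adapts an argument of Krauthgamer and Zondiner [9] and is proved in Appendix B.

**Lemma 4.2.** *In a consistent instance on a network of treewidth at most $w$, every nonempty multiset $X$ of tests has at most $\kappa|X|$ distinct traces, where $4\le\kappa=O(w^4)$.*

### 4.1. Construction

Replace $\boldsymbol q$ by its average with the uniform distribution on a list of $n$ tests, one through each element. Replace $\lambda_e$ by $\max\{\lambda_e,1/n\}/2$. The targets remain feasible and decrease by a factor of at most two. They now satisfy $\lambda_e\ge1/(2n)$ and $\lambda_{\max}/\lambda_e\le R_e$.

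For a large absolute constant $C$, put
$$d_i=C\ln(\kappa(i+2)),\qquad N_i=\frac{2^id_0}{\lambda_{\max}},\qquad \eta_i(a)=\sqrt{\frac{2\ln(2\kappa i^2a)}{a}}.$$
For $i\ge1$, the function $\eta_i$ is decreasing on $a\ge1$.

Let $i(e)$ be the least $i\ge0$ with $N_i\lambda_e\ge d_i$. Then
$$d_{i(e)}\le N_{i(e)}\lambda_e\le2d_{i(e)}.\tag{1}$$
Since $d_i\le(1+i/2)d_0$, this gives $2^{i(e)}\le(i(e)+2)R_e$. Hence $i(e)=O(\log(2R_e))$ and
$$d_{i(e)}=O\big(\log w+\log\log(4R_e)\big).\tag{2}$$

Let $h$ be the least integer with $N_h\ge m$ and $h\ge i(e)$ for all $e$. We build a complete binary tree of multisets, with leaves at height $0$ and root at height $h$. The root holds $\lceil N_hq_j\rceil$ copies of test $j$, so its size is at most $2N_h$.

To split a multiset $X$ at height $i\ge1$, send each member left or right independently at random. Call a set of size $a\ge1$ *unbalanced* if one side receives fewer than $(1-\eta_i(a))a/2$ of its members. Put every member of every unbalanced trace into both children.

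By Hoeffding's inequality, a set of size $a$ is unbalanced with probability at most $1/(\kappa i^2a)$. By Lemma 4.2, the expected number of duplicated members is at most $|X|/i^2$. So with probability at least $1/4$, at most $2|X|/i^2$ members are duplicated and $X$ itself is balanced. We repeat the split until this happens. Each child $X'$ then satisfies
$$|X'|\le\frac{|X|}2\Big(1+\eta_i(|X|)+\frac4{i^2}\Big),\qquad |X'(e)|\ge\frac{|X(e)|}2\big(1-\eta_i(|X(e)|)\big)\tag{3}$$
for every nonempty trace $X(e)$.

The schedule cycles through the contents of the leaves from left to right. As $N_h$ is polynomially bounded, so is the expected running time.

### 4.2. Analysis

*Proof of Theorem 4.1.* For $i\ge0$ and $l\ge1$ we have $i+l\le(i+2)l$, and therefore
$$\eta_{i+l}(2^{l-1}d_i)^2\le2^{2-l}\Big(\frac2C+\frac{3l+\ln d_i}{d_i}\Big).$$
Since $d_i\ge C$, a sufficiently large $C$ ensures that
$$\sum_{l\ge1}\eta_{i+l}(2^{l-1}d_i)\le\frac12\quad\text{for all }i\ge0.\tag{4}$$

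We claim that every multiset $X$ at height $i\ge i(e)$ has $|X(e)|\ge N_i\lambda_e/2$. The trace at the root has size at least $N_h\lambda_e$. If the claim holds above $X$, then by (1) the trace in an ancestor at height $i(e)+l$ has size at least $2^{l-1}d_{i(e)}$. By (4), the factors $1-\eta$ in (3) have product at least $1/2$ along the path to $X$. The claim follows by induction.

An element of rate $\lambda_{\max}$ has $i(e)=0$. The claim therefore gives $|X|\ge2^{i-1}d_0$ at height $i$. By (3), (4) and the convergence of $\sum4/i^2$, every leaf has size $O(N_0)$.

The leaves below a node at height $i(e)$ thus form a block of $O(N_{i(e)})$ consecutive probes. Every member of a multiset is passed to at least one child, so each such block contains a test through $e$. Hence $\mathsf M_t[e]=O(N_{i(e)})$, and (1) and (2) complete the proof. ∎

## 5. Lower bounds

The following is a dual form of the theorem of Hoshen and Samotij [5]. We need it for every $d$ and with explicit sizes, so Appendix B includes a short proof. We claim no novelty for this lemma.

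**Lemma 5.1.** *For every integer $d\ge6$ and $N=2d^22^d$, there are a set $A$ of at most $N$ nonvertical lines and a set of at most $d4^d$ points in the plane with two properties. Each point lies on at least $d/4$ lines of $A$, and covering the points requires more than $10^{-4}N$ lines of $A$.*

**Lemma 5.2.** *For any finite sets of nonvertical lines and of points on them, there is a planar graph $H$ of polynomial size with the following property. Every network that has $H$ as a minor admits link lengths with unique shortest paths, a link for each point, and a shortest path for each line, such that a path contains a link exactly when its line contains the point.*

*Proof.* Form a plane graph whose vertices are the given points, the crossings of the lines, and two further points on each line, to the left and to the right of all of these. Its edges join consecutive vertices on a line. Under Euclidean lengths, the straight path between the two extreme vertices of a line is strictly shorter than any other walk between them.

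Obtain $H$ by splitting each given point into two vertices joined by a *new edge*. One vertex takes the edges going left and the other takes the edges going right. This preserves planarity.

Represent the vertices of $H$ by disjoint trees in the network, and the edges of $H$ by links between these trees. Give length zero to the links of the trees and to the links representing new edges. These links form a forest with one component per vertex of the plane graph. Give the other representing links their Euclidean lengths, and give every remaining link a length exceeding their sum.

For each line, choose an origin and a destination in the components of its two extreme vertices. The unique shortest simple path between them follows the line. It crosses the new edge of each given point on the line and no other new edge. A sufficiently small generic increase of all lengths preserves these paths and makes all shortest paths unique. ∎

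**Theorem 5.3.** *Every network of treewidth exactly $w\ge2$ carries an instance with equal priorities, whose tests are unique shortest paths, on which the deterministic optimum of $\mathsf M_e\mathsf M_t$ is $\Omega(\log w)$ times the memoryless optimum.*

*Proof.* For an absolute $\delta>0$, every graph of treewidth $w$ has a square grid minor of side $\Omega(w^\delta)$ [6]. Every planar graph on $s$ vertices is a minor of a grid of side $O(s)$ [7]. For the configuration of Lemma 5.1, the graph $H$ has $2^{O(d)}$ vertices. So for large $w$, Lemma 5.2 realizes this configuration in the network with $d=\Omega(\log w)$.

Take the links of the points as elements, with priority one. The uniform distribution on $A$ has expected detection times at most $4N/d$. Every deterministic schedule needs more than $10^{-4}N$ probes to cover all elements. The ratio is $\Omega(d)$.

For bounded $w$, an instance with one element has ratio one, which suffices. ∎

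The same reduction transfers hardness. By [10], it is NP-hard to approximate within any constant factor the minimum number of points that hit a given set of lines in the plane. By duality, the same holds for covering points by lines.

**Corollary 5.4.** *Assume $\mathrm P\ne\mathrm{NP}$. For consistent instances on a minor-closed family of networks, the deterministic optimum of $\mathsf M_e\mathsf M_t$ has a polynomial-time constant-factor approximation if and only if the family has bounded treewidth.*

*Proof.* For bounded treewidth, compute a decomposition [8] and apply Theorem 3.1.

Otherwise the family contains all planar graphs [6, 7]. Given a point set, take all lines through two of its points, after a shear that makes none of them vertical. Apply Lemma 5.2 to the network $H$ itself. With unit priorities, the optimum of $\mathsf M_e\mathsf M_t$ equals the size of a minimum cover. ∎

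### Summary of relations

The table lists the bounds on the D2M gap for $\mathsf M_e\mathsf M_t$.

| Instances | Upper bound | Lower bound |
|---|---|---|
| Arbitrary routes | $O(\log n)$ [3, 4] | $\Omega(\log n)$, already at treewidth 2 [1] |
| Consistent routes, planar network | $O(\log n)$ [3, 4] | $\Omega(\log n)$, by Lemmas 5.1 and 5.2 |
| Consistent routes, treewidth $w$ | $O(\min\{w^4,\log w+\log\log n\})$ | $\Omega(\log w)$ on every network |
| The same, priority ratio $2^{\mathrm{poly}(w)}$ | $O(\log w)$ | $\Omega(\log w)$ on every network |

## 6. Extension to waypoint routing

A probe may be steered through intermediate waypoints. Suppose that each test is a union of at most $s$ paths from one consistent family.

Giving each test the pieces of all its paths proves Theorem 3.1 with $O(sw^4)$ in place of $O(w^4)$. A trace on tests is determined by the trace on their paths, so Lemma 4.2 holds with $s\kappa$ in place of $\kappa$. Theorem 4.1 therefore holds with $\log(sw)$ in place of $\log w$.

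## 7. Related work

The model and the D2M gap are from [1], whose R-Tree scheduler loses $O(\log n+\log\ell)$ for $\mathsf M_e\mathsf M_t$ when each element lies on at most $\ell$ tests. Combinatorial algorithms appear in [2]. Cicerone et al. [3] obtained a randomized $O(\log n)$-approximation. Mendoza-Cadena et al. [4] made this deterministic and proved a constant gap when the tests are the independent sets of a matroid. We know of no earlier bound independent of network size for consistent routing on networks of bounded treewidth. Tree schedules for single elements were studied by Bar-Noy et al. [11], and the bit-reversal order is van der Corput's.

With equal priorities, minimizing $\mathsf M_e\mathsf M_t$ is set cover. In that case an $O(\log w)$ bound follows by combining the counting argument of [9] with quasi-uniform sampling [12, 13]. Our halving scheduler borrows repeated halving from discrepancy theory [14] and the forced inclusion of unlucky sets from [12, 13]. It keeps both halves, so that every time window is served on every scale.

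Hub labels [15] and tree covers [16] represent the shortest paths of a network of treewidth $w$ using $O(w\log|G|)$ hubs or trees per vertex. Theorem 3.2 removes the dependence on $|G|$ by allowing several pieces, with landmarks that may lie off the route. Its nested cuts resemble Colcombet's factorizations of trees [17], with a packing number in the role of the finite semigroup. Baste et al. [18] study a converse question, bounding the pathwidth of graphs covered by few shortest paths.

Superlinear lower bounds on $\varepsilon$-nets for lines began with Alon [19], and the optimal bound is due to Hoshen and Samotij [5].

## Conclusion

Under consistent routing, the worst-case cost of a hard detection guarantee is bounded above and below by functions of treewidth alone. It is logarithmic in the treewidth up to an additive $O(\log\log|G|)$ term. We leave open whether this term can be removed, and whether similar bounds hold for routing with asymmetric link lengths.

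## Appendix A. Landmark analysis

This appendix proves Theorem 3.2.

### A.1. Descending routes

Root the tree decomposition. By inserting subsets of bags, ensure that no bag is the highest bag of two vertices. Call $u$ an ancestor of $v$ if the highest bag of $u$ is an ancestor of the highest bag of $v$. Since $G$ is connected, this defines a rooted tree $F$ on its vertices in which every link joins a vertex to an ancestor.

Let $D_y$ be the set of descendants of $y$, including $y$. Let $\partial y$ be the set of vertices outside $D_y$ that have a neighbor in $D_y$. These are proper ancestors of $y$ and lie in its highest bag, so $|\partial y|\le w$. We write $[x,y]$ for the vertical path of $F$ from $x$ down to $y$.

Every route has a *highest* vertex, which is an ancestor of all its vertices. A route inside $D_y\setminus\{y\}$ lies in the subtree of a single child of $y$.

A directed route $P$ from $h$ to $t\ne h$ is *descending* if $h$ is its highest vertex. Its *span* $I(P)$ is $[h,t]\setminus\{h\}$. For $y\in I(P)$ we make three definitions.

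- The *gate* $g_y(P)$ is the last vertex of $P$ outside $D_y$. It belongs to $\partial y$.
- If $y$ occurs on $P$ after the gate, the *segment* $\mathrm{seg}_y(P)$ is the part of $P$ after the gate, up to and including $y$. Otherwise the segment is empty. In either case it lies in $D_y$.
- The *state* of $P$ at $y$ consists of the gate and a bit telling whether the segment is empty.

There are at most $2w$ states at each vertex. Two descending routes *agree* at $y$ if both spans contain $y$ and their states at $y$ are equal. By consistency, they then have the same segment at $y$.

**Lemma A.1.** *(a) The segments of $P$, taken from the top of its span to the bottom, partition $P\setminus\{h\}$ into consecutive subpaths, some of which may be empty.*

*(b) The set of vertices at which two descending routes agree is empty or is a vertical path.*

*Proof.* (a) The gate at the top of the span is $h$. Let $y'$ follow $y$ in the span. If the segment at $y$ is empty, then after $g_y(P)$ the route stays in $D_y\setminus\{y\}$, and hence in $D_{y'}$. So the gate does not change. Otherwise the route stays in $D_{y'}$ after $y$, and the next gate is $y$. The segment at $t$ ends at $t$.

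(b) Suppose that the routes agree at $y_1$ and at a descendant $y_2$, with gates $g_1$ and $g_2$. Both routes traverse the same subpath from $g_1$ to $g_2$, and both stay in $D_{y_2}$ afterwards. Let $y$ lie strictly between $y_1$ and $y_2$. Then $g_1\notin D_y$, $D_{y_2}\subseteq D_y$ and $y\notin D_{y_2}$. So the common subpath determines both the gate at $y$ and whether $y$ follows it. ∎

### A.2. Heads and stretches

A *packing* on a vertical path $I$ assigns nonnegative weights to the descending routes whose spans contain $I$. For each $y\in I$ and each state, the routes having that state at $y$ must have total weight at most one.

Let $\rho(I)$ be the maximum total weight of a packing. Then $\rho(I)\le2w$. There are at most $|G|^2$ descending routes, so $\rho(I)$ and an optimal packing can be computed by linear programming.

We define nested sets of *heads* on levels $r=0,1,\dots,4w+1$. The only level-0 head is the root of $F$. For $r\ge1$, scan $F$ from the top down. Make $y$ a level-$r$ head if it is a level-$(r-1)$ head, or if
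$$\rho([x,y])<r/2,$$
where $x$ is the nearest level-$r$ head strictly above $y$. On level $4w+1$ every vertex is a head.

Let $x_r(y)$ be the nearest level-$r$ head at or above $y$. By construction,
$$\rho([x_r(y),y])\ge r/2\quad\text{whenever }y\text{ is not a level-}r\text{ head}.\tag{5}$$

A *stretch* of $P$ is a vertical path $Y\subseteq I(P)$, together with a level $r$ and a descending route $L$, such that

- all $y\in Y$ have the same head $x=x_r(y)$;
- the span of $L$ contains $x$, and $L$ agrees with $P$ throughout $Y$.

**Lemma A.2.** *The span of every descending route $P$ is covered by $O(w^2)$ stretches, which can be found in polynomial time.*

*Proof.* Let $y_0$ be the top of $I(P)$. The *rank* of $y\in I(P)$ is the largest $r$ for which $[y_0,y]$ contains no level-$r$ head. Since $y_0$ is not the root of $F$, ranks are defined and lie between $0$ and $4w$. They do not increase down the span. It suffices to cover the vertical path $J$ of vertices of a given rank $r$ by $O(w)$ stretches.

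The path $J$ contains no level-$r$ head, so all its vertices have the same level-$r$ head $x$. Its first vertex is a level-$(r+1)$ head, because no such head occurs earlier in the span.

Let $z_0,\dots,z_s$ be the level-$(r+1)$ heads in $J$, from the top down. They cut $J$ into $s+1$ *blocks*, each starting at a head. Every block is a stretch, with level $r+1$ and route $P$. There may be many blocks, so we cover most of them by longer stretches.

Let $y^*$ be the last vertex of $J$. Take an optimal packing on $[x,y^*]$, and call its routes of positive weight *lanes*. By (5), their total weight is between $r/2$ and $2w$. For a lane $L$, let $A_L$ be the set of vertices of $J$ at which $L$ agrees with $P$. By Lemma A.1(b), each nonempty $A_L$ is a stretch with level $r$ and route $L$.

For $i<s$, put $B_i=[z_i,z_{i+1}]$. The vertex $z_{i+1}$ is a head on level $r+1$ but not on level $r$, so $\rho(B_i)<(r+1)/2$. The lanes with $A_L\cap B_i=\emptyset$, together with $P$ at weight one, form a packing on $B_i$. These lanes therefore have total weight less than $(r-1)/2$. It follows that
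$$\text{the lanes with }A_L\cap B_i\ne\emptyset\text{ have total weight greater than }1/2.\tag{6}$$

Now choose lanes greedily. In each round, take the highest $B_i$ that meets no chosen $A_L$. Consider all lanes for which $A_L$ meets $B_i$, and choose one for which $A_L$ extends lowest.

No lane is considered in two rounds. Otherwise the set chosen in the earlier round would extend far enough to meet the path $B_i$ of the later round. By (6), there are fewer than $4w$ rounds.

At the end, each $B_i$ either lies inside a chosen $A_L$ or contains an end of one. A vertex belongs to at most two of the $B_i$, so at most $16w$ of them are of the second kind. The corresponding blocks, the last block, and the chosen sets $A_L$ cover $J$ by at most $20w+1$ stretches. ∎

### A.3. Proof of Theorem 3.2

Identify each nonempty segment by its gate and its last vertex. Fix a linear order of the nonempty segments of all descending routes in which the depth of the last vertex is nondecreasing.

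For a vertex $v$ that lies in some segment, let $\sigma(v)$ be the first such segment. Let $a(v)$ be its gate and $\mathrm{home}(v)$ its last vertex, and put
$$\Lambda(v)=\{v\}\cup\bigcup_{r=0}^{4w+1}\partial\,x_r(\mathrm{home}(v)).$$
For any other vertex put $\Lambda(v)=\{v\}$ and $a(v)=v$. In both cases $|\Lambda(v)|=O(w^2)$.

Call $v\in D_x$ *foreign to $x$* if $\mathrm{home}(v)$ is a proper ancestor of $x$.

**Lemma A.3.** *The vertices foreign to $x$ have at most $\binom w2$ distinct segments $\sigma(v)$.*

*Proof.* Let $v$ be foreign to $x$. The route from $a(v)$ to $\mathrm{home}(v)$ has both ends outside $D_x$. Its maximal subpath through $v$ inside $D_x$ is therefore flanked by two distinct vertices of $\partial x$.

Suppose that foreign vertices $v$ and $v'$ give the same pair. By consistency the two subpaths coincide, so $v\in\sigma(v')$ and $v'\in\sigma(v)$. Each of these segments is the first one containing its vertex, and hence $\sigma(v)=\sigma(v')$. ∎

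Consider a test with highest vertex $h$. Give it the main piece $(h,\{h\})$, which serves $h$ because $h\in\Lambda(h)$. Split the test at $h$ into at most two descending routes. Cover the span of each such route $P$ by Lemma A.2. Each stretch $Y$, with level $r$, head $x$ and route $L$, contributes the following pieces, of which empty ones are discarded.

- *One main piece* $(b,R)$, where $b=g_x(L)$ and $R=\bigcup_{y\in Y}\mathrm{seg}_y(P)$. By Lemma A.1(a), $R$ is a subpath of $P$. Since $L$ agrees with $P$ on $Y$, it is also a subpath of $L$ lying after $b$. So it is vertical in $S_b$.
- *At most $\binom w2$ spare pieces* $(a(v),P\cap\sigma(v))$, one for each segment counted in Lemma A.3. By consistency, $P\cap\sigma(v)$ is a subpath of both $P$ and $\sigma(v)$. So it is vertical in $S_{a(v)}$.

The test receives $O(w^2)$ main pieces and $O(w^4)$ spare pieces, all computed in polynomial time.

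Finally, let $v\ne h$ be a vertex of $P$. Then $v\in\mathrm{seg}_y(P)$ for some $y$ in a stretch $Y$ as above. Both $y$ and $\mathrm{home}(v)$ are ancestors of $v$. By the order of the segments, $\mathrm{home}(v)$ is at or above $y$.

If $\mathrm{home}(v)\in[x,y]$, then $x_r(\mathrm{home}(v))=x$. The main piece of $Y$ contains $v$, and its landmark lies in $\partial x\subseteq\Lambda(v)$. Otherwise $v$ is foreign to $x$, and it lies on a spare piece with landmark $a(v)$. ∎

## Appendix B. Deferred proofs

### B.1. Proof of Lemma 4.2

Take a rooted binary tree decomposition of width at most $w$. Mark one bag containing each end of each member of $X$, and close the marked set under lowest common ancestors. There are at most $4|X|$ marked bags. Removing them leaves $O(|X|)$ components, each adjacent to at most two marked bags.

The vertices in marked bags contribute $O(w|X|)$ traces. For a component, let $U$ be the set of vertices all of whose bags belong to it. The set $U$ has at most $2w+2$ outside neighbors, and no member of $X$ ends in $U$.

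Call a route a *passage* if its ends are such neighbors and its interior lies in $U$. By consistency there are $s\le\binom{2w+2}2$ passages. A member of $X$ contains $v\in U$ exactly when it contains a passage through $v$. So $X(v)$ is determined by the set of passages through $v$.

Along one passage, every other passage enters and leaves at most once. Hence at most $2s^2+1=O(w^4)$ such sets occur. Summing over the components proves the lemma. ∎

### B.2. Proof of Lemma 5.1

Let $Y=d2^d$. Take the points $\{1,\dots,2^d\}\times\{1,\dots,Y\}$ and the $N=2dY$ lines $y=ax+b$ with integers $1\le a\le d$ and $-Y<b\le Y$. Every point lies on exactly $d$ lines, and every line contains at most $2^d$ points. Put each line into $A$ independently with probability $1/2$.

For a set $U$ of points, let $u_i$ be the number of its points on line $i$. Call $U$ *spread* if
$$|U|\ge Y/2\quad\text{and}\quad\sum_iu_i^2\le12dY.$$

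Let $U_0$ be the set of points on no line of $A$. Its expected size is $Y$. Two points share at most one line, so the counts $u_i$ of $U_0$ satisfy
$$\mathbb E\sum_iu_i^2\le2^dY\cdot d\,\big(2^{-d}+2^d\cdot2^{-(2d-1)}\big)=3dY.$$
Points with no common line belong to $U_0$ independently, so also $\mathrm{Var}|U_0|\le3dY$. By the inequalities of Chebyshev and Markov, $U_0$ fails to be spread with probability at most $12/2^d+1/4<1/2$.

Call a point *heavy* if it lies on at least $d/4$ lines of $A$. If a fixed spread set $U$ has no heavy point, then $\sum_{i\in A}u_i<d|U|/4$. This sum has mean $d|U|/2$. By Hoeffding's inequality, the probability of this event is at most
$$\exp\Big(-\frac{2(d|U|/4)^2}{12dY}\Big)\le e^{-N/768}.$$

Let $\gamma=10^{-4}$. For every set $B$ of at most $\gamma N$ lines that misses some spread set entirely, fix one such set $U_B$ before drawing $A$. There are at most $(e/\gamma)^{\gamma N}\le e^{0.00103N}$ sets $B$. Since $N\ge4608$, the probability that some $U_B$ has no heavy point is less than $1/2$.

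We can therefore choose $A$ so that $U_0$ is spread and every $U_B$ contains a heavy point. Any $B\subseteq A$ with $|B|\le\gamma N$ misses $U_0$. So $U_B$ is defined, and $B$ misses a heavy point. The heavy points and the lines of $A$ form the required configuration. ∎
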